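# MESH-INDEPENDENT CONVERGENCE OF PSEUDO-TRANSIENT CONTINUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Kelley and Keyes for pseudo-transient continuation (Ψtc) requires a bounded Jacobian, and the initial timestep it permits deteriorates as a spatial mesh is refined. We prove convergence for a class of evolution equations with unbounded Jacobians that includes semilinear hyperbolic and fully nonlinear parabolic problems. We assume that the Jacobian is Lipschitz continuous, that the linearizations generate semigroups satisfying an $L^1$ bound, and that the trajectory converges in the graph norm to an exponentially stable or normally stable steady state. For a sufficiently small initial timestep, switched evolution relaxation then converges q-quadratically, without safeguards, and the leading term of its iteration count is determined by the length of the trajectory. The threshold does not involve the norm of the differential operator. If the steady state is exponentially stable and the nonlinearity has a compact derivative, one threshold and one iteration estimate serve for all sufficiently fine spectral Galerkin discretizations.

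**Key words.** pseudo-transient continuation, global convergence, mesh independence, operator semigroups, nonisolated steady states

**AMS subject classifications.** 65J15, 65H10, 65M12, 47D06

## 1. Introduction.

Pseudo-transient continuation (Ψtc) solves $F(x)=0$ by following the dynamics $u'=-F(u)$ with linearly implicit Euler steps that lengthen as the residual falls. Its main applications are to partial differential equations.

The basic convergence result is due to Kelley and Keyes [10, Theorems 2.3 and 2.4]. They assume that $F'$ is bounded and Lipschitz continuous, that trajectories starting near the initial iterate tend to a nonsingular root $x^*$, and that $\|(I+\delta F'(x))^{-1}\|\le(1+\beta\delta)^{-1}$ near $x^*$. They conclude that, for a small initial timestep, either the iteration converges or the timesteps have infimum zero. Their restriction on the initial timestep comes from a nonstiff Gronwall estimate and is exponentially small in the Lipschitz constant of $F$. It therefore degenerates under mesh refinement, and the theorem does not apply to the differential equation itself.

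The theory was later extended, in finite dimensions, to differential-algebraic equations [3], nonsmooth equations [7], and constrained dynamics [11]. Deuflhard [5] derived residual estimates and a different timestep rule from a contractivity condition, allowing Jacobians that are singular because of dynamical invariants. Amrein and Wihler [2] carried that residual analysis to Hilbert space under a coercivity hypothesis at the current iterate. Error estimates for nonlinear parabolic equations are available for linearly implicit methods [13] and for the variable-step backward Euler method [8], the latter including the behavior near a hyperbolic equilibrium. Those results concern time integration and do not treat timesteps driven to infinity by the residual. The mesh independence principles for Newton's method in [1, 18] are local.

We prove a global theorem for the iteration of [10] with an unbounded Jacobian. It requires no contractivity or coercivity along the trajectory, allows nonisolated roots, and counts the iterations. We know of no earlier theorem of this kind for Ψtc.

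### 1.1. The iteration.

Let $X$ be a real Banach space with norm $\|\cdot\|$, and let $L$ be a closed, densely defined operator in $X$ with domain $D$. Let $Y$ be a Banach space with continuous inclusions $D\subset Y\subset X$, normalized so that $\|v\|\le\|v\|_Y$. Both $Y=X$ and $Y=D$ are allowed. On $D$ we use
$$\|v\|_D=\|v\|_Y+\|Lv\|,$$
which is equivalent to the graph norm. We consider
$$u'=-F(u),\qquad u(0)=x_0\in D,\qquad F(x)=Lx+N(x), \tag{1.1}$$
where $N$ maps an open subset of $Y$ into $X$. The Jacobian $F'(x)=L+N'(x)$ has domain $D$.

Writing $r_n=F(x_n)$, the Ψtc iteration is
$$(\delta_n^{-1}+F'(x_n))s_n=-r_n,\qquad x_{n+1}=x_n+s_n. \tag{1.2}$$
We set $t_n=\delta_0+\dots+\delta_{n-1}$ and $m_n=\min\{1,\delta_n\}$. If some $r_n$ vanishes, the iteration stops and $x_n$ is regarded as its limit.

### 1.2. Choice of the timestep.

The norm used by a code may differ from the one needed in the analysis. Let $|\cdot|$ be any norm on $X$ with $|v|\le\|v\|$. Switched evolution relaxation (SER) [14] is the rule
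$$\delta_n=\frac{h}{|r_n|},\qquad h=\delta_0|F(x_0)|. \tag{1.3}$$
Throughout the paper $h$ denotes this parameter and never a mesh width. A scaling matrix $V$, as in [10], is accommodated by replacing $F$ with $V^{-1}F$ and taking $|v|=\|Vv\|/\|V\|$.

We also consider the two variants in [10],
$$\delta_{n+1}=\phi\big(\delta_n|r_n|/|r_{n+1}|\big). \tag{1.4}$$
In the *capped* rule, $\phi(\xi)=\min\{\xi,\delta_{\max}\}$. In the *switchover* rule, $\phi(\xi)=\xi$ for $\xi\le\xi_t$ and $\phi(\xi)=\infty$ otherwise.

### 1.3. Phases of the iteration.

We keep the division into three phases introduced in [10], and we too treat them from last to first.

1. *Terminal phase* (section 2.1). Near a stable root the step is well defined and satisfies a Newton-type estimate. At a nonisolated root this requires a bound on $\delta_n\|r_n\|$, which SER supplies when $|\cdot|$ is equivalent to $\|\cdot\|$.
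2. *Midrange phase* (section 2.2). A Lyapunov functional of the residual decreases at every step by a fixed multiple of the step length. This excludes stagnation.
3. *Initial phase* (section 2.3). Small timesteps, with arbitrary ratios, track both the trajectory and its residual.

The main result, Theorem 2.7, joins the phases. Under Assumption 2.1, for every $\epsilon>0$ and all sufficiently small $h$ and $\mathrm{tol}$, the first index $n(\mathrm{tol})$ with $|r_n|\le\mathrm{tol}$ satisfies
$$\frac{\ell-\epsilon}{h}\le n(\mathrm{tol})\le\frac{\ell+\epsilon}{h}+\log_2\log_2\frac1{\mathrm{tol}},\qquad \ell=\int_0^\infty|u'(t)|\,dt. \tag{1.5}$$
Section 3 allows errors in the steps and in $F$. Section 4 discusses classes of equations and their discretizations.

## 2. Exact iteration.

*Assumption* 2.1. There are $M,\gamma\ge1$, $\beta\in(0,1]$, and $R>0$ with the following properties.

1. Problem (1.1) has a solution $u\in C([0,\infty);D)\cap C^1([0,\infty);X)$ that converges in $D$ to a root $x^*$, with $F(x_0)\ne0$ and $\|F(u(t))\|\le M$. Let $\Gamma=u([0,\infty))\cup\{x^*\}$. On $U=\{x\in Y:\operatorname{dist}_Y(x,\Gamma)<R\}$ the map $N$ is Fréchet differentiable, and
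$$\|N'(x)\|_{Y\to X}\le\gamma,\qquad\|N'(x)-N'(y)\|_{Y\to X}\le\gamma\|x-y\|_Y. \tag{2.1}$$
2. For each $z\in\Gamma$, $-F'(z)$ generates a $C_0$ semigroup on $X$, and
$$\sup_{0\le t\le1}\|e^{-tF'(z)}\|\le M,\qquad\int_0^1\|e^{-tF'(z)}v\|_Y\,dt\le M\|v\|\quad(v\in D). \tag{2.2}$$
3. With $A=F'(x^*)$, there is a bounded operator $P$ on $X$ such that
$$\|e^{-tA}-P\|\le Me^{-\beta t}\qquad(t\ge0). \tag{2.3}$$
4. If $P\neq0$, then $\|\cdot\|\le M|\cdot|$, and every $z\in D$ with $\|z-x^*\|_Y<R$ and $(I-P)F(z)=0$ is a root of $F$.

By (2.3), $P$ is a projection onto $\ker A$ that commutes with the semigroup, and $PA=0$ on $D$. Put $Q=I-P$. Then $\|Q\|\le M$ and $\|P\|\le2M$, and (2.2) gives $\|Pv\|_Y\le M\|Pv\|$. The case $P=0$ is exponential stability. The case $P\ne0$ covers normally stable manifolds of steady states; see section 4.2.

The hypotheses of [10] are a special case. Take $L=0$ and $Y=D=X$. Parts 1 and 2 are immediate, and the resolvent bound together with $e^{-tA}=\lim_j(I+tA/j)^{-j}$ gives (2.3) with $P=0$.

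Since $u$ converges in $D$, there is a nondecreasing function $\chi$ with $\chi(0+)=0$ and
$$\|u(t)-u(t')\|_D\le\chi(|t-t'|).$$
For $\alpha>0$, let $T_\alpha$ be the least $T\geq 0$ such that $\|u(t)-x^*\|_D\le\alpha$ for all $t\ge T$, and let $\nu_\alpha=\min_{t\le T_\alpha}|F(u(t))|$. Lemma 2.5 will show that $\nu_\alpha>0$.

By the *data* we mean $M,\gamma,\beta,R,\chi$, and upper bounds for the functions $\alpha\mapsto T_\alpha$ and $\alpha\mapsto1/\nu_\alpha$. The data contain no bound for $L$ or $F'$ as operators on $X$. Constants written $C$, $C_i$, $c$, $c_0$, or $\rho_i$ depend only on $M,\gamma,\beta,R,\chi$.

Two consequences of (2.1) will be used repeatedly. If $x,y\in D$ are joined by a segment in $U$, then
$$\|F(x)-F(y)\|\le\gamma\|x-y\|_D,\qquad\|x-y\|_D\le\|F(x)-F(y)\|+2\gamma\|x-y\|_Y. \tag{2.4}$$
If the segment from $x_n$ to $x_{n+1}$ lies in $U$, then
$$r_{n+1}=-\delta_n^{-1}s_n+q_n,\qquad\|q_n\|\le\tfrac\gamma2\|s_n\|_Y^2. \tag{2.5}$$

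### 2.1. One step near a root: Terminal phase.

All three phases rest on one linear inequality. Its functional combines two classical devices, the renorming used in generation theorems and the orbit integral of Datko and Pazy (see [6]). Set
$$K=M+\frac{M^2}{1-e^{-\beta}}.$$

**LEMMA 2.1.** *Let $B:D\to X$ be bounded, and let $-B$, with domain $D$, generate a $C_0$ semigroup $S(t)$. Let $\Pi$ be a bounded projection commuting with $S(t)$. Assume that $\|S(t)\Pi\|\le Me^{-\beta t}$ and that $\int_0^1\|S(t)v\|_Ydt\le M\|v\|$ for $v\in D$. Then there is a seminorm $p$ on $X$ with $\|\Pi v\|\le p(v)\le K\|v\|$ such that*
$$p(\lambda s)+\|\Pi s\|_Y+\frac{\beta}{\beta+\lambda}\|\Pi f\|\le p(f) \tag{2.6}$$
*whenever $\lambda\ge0$, $s\in D$, and $f=(\lambda+B)s$.*

*Proof.* For $v\in D$ define
$$p_0(v)=\sup_{t\ge0}e^{\beta t}\|S(t)\Pi v\|,\qquad p_1(v)=\int_0^\infty\|S(t)\Pi v\|_Y\,dt.$$
Then $\|\Pi v\|\le p_0(v)\le M\|v\|$ and $p_1(v)\le M\sum_{j\ge0}\|S(j)\Pi v\|$. Hence $p=p_0+p_1$ extends to $X$ with the stated bounds, and $p(v)=p(\Pi v)$.

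The operator $J_\lambda f=\int_0^\infty e^{-\lambda t}S(t)\Pi f\,dt$ is bounded from $X$ to $D$. It satisfies $(\lambda+B)J_\lambda=\Pi$ on $X$ and $J_\lambda(\lambda+B)=\Pi$ on $D$. For $f\in D$, the semigroup law and Fubini's theorem give
$$p_0(\lambda J_\lambda f)\le\frac{\lambda}{\beta+\lambda}\,p_0(f),\qquad p_1(\lambda J_\lambda f)\le\int_0^\infty(1-e^{-\lambda t})\|S(t)\Pi f\|_Y\,dt.$$
Also $\|J_\lambda f\|_Y\le\int_0^\infty e^{-\lambda t}\|S(t)\Pi f\|_Y\,dt$. Adding the three inequalities yields
$$p(\lambda J_\lambda f)+\|J_\lambda f\|_Y+\frac\beta{\beta+\lambda}\,p_0(f)\le p(f).$$
By density this holds for all $f\in X$. For $f=(\lambda+B)s$ we have $J_\lambda f=\Pi s$, and (2.6) follows. □

From now on $p$ and $J_\lambda$ refer to $B=A$ and $\Pi=Q$. Note that $\|J_\lambda\|_{X\to Y}\le K$. Write
$$F(x)=A(x-x^*)+G(x),\qquad G(x)=N(x)-N(x^*)-N'(x^*)(x-x^*),$$
and let
$$\mathcal B(\rho)=\{x\in D:\ \|x-x^*\|_Y\le\rho,\ \|F(x)\|\le\rho\}.$$
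The next lemma is a Lyapunov–Schmidt reduction. It is needed only when $P\ne0$.

**LEMMA 2.2.** *Let Assumption* 2.1 *hold. There is $\rho_0>0$ such that every $x\in\mathcal B(\rho_0)$ satisfies $\|PF(x)\|\le\|QF(x)\|$. Moreover, for such $x$ there is a root $z$ with $\|x-z\|_Y\le2K\|F(x)\|$ such that*
$$\lambda\|Ps\|\le\lambda\|Qs\|+3M\|g\| \tag{2.7}$$
*whenever $\lambda>0$, $s,g\in X$, and $g-\lambda s$ is in the range of $F'(z)$.*

*Proof.* Choose $\rho$ with $3K\rho<R$ and $12MK^2\gamma\rho\le1$, and let $x\in\mathcal B(\rho)$. On the $Y$-ball of radius $3K\rho$ about $x^*$, the map $G$ has Lipschitz constant $3K\gamma\rho$. Therefore
$$e\mapsto-J_0\big(F(x)+G(x+e)-G(x)\big)$$
is a contraction of the ball $\|e\|_Y\le2\|J_0F(x)\|_Y$ into itself. Its fixed point $e$ lies in $D$. Since $AJ_0=Q$, the point $z=x+e$ satisfies $QF(z)=0$, so it is a root. Since $J_0=J_0Q$,
$$\|e\|_Y\le2K\min\{\|F(x)\|,\|QF(x)\|\}.$$
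Using $PA=0$, we obtain
$$\|PF(x)\|=\|P(G(x)-G(z))\|\le12MK^2\gamma\rho\,\|QF(x)\|\le\|QF(x)\|.$$

Now take $\rho_0=\rho/(4K)$ and $x\in\mathcal B(\rho_0)$. For $v\in D$ and small $t>0$, the point $z+tv$ lies in $\mathcal B(\rho)$. Apply the last inequality there, divide by $t$, and let $t\to0$. This gives $\|PF'(z)v\|\le\|QF'(z)v\|$, which implies (2.7). □

Call a timestep $\delta\in(0,\infty]$ *$\rho$-admissible at $x$* if either $P=0$, or $\delta<\infty$ and $\delta\|F(x)\|\le\rho$.

**LEMMA 2.3.** *Let Assumption* 2.1 *hold. There are $\rho_1\in(0,\rho_0]$ and $C_1\ge1$ with the following property. Let $x\in\mathcal B(\rho_1)$, let $\delta$ be $\rho_1$-admissible at $x$, and put $r=F(x)$ and $m=\min\{1,\delta\}$. Then $\delta^{-1}+F'(x):D\to X$ is invertible, and $s=-(\delta^{-1}+F'(x))^{-1}r$ satisfies $\|x+s-x^*\|_Y<R/2$ and*
$$\|s\|_Y\le C_1(\|Qs\|_Y+m\|r\|),\qquad\|s\|_Y\le C_1\|r\|, \tag{2.8}$$
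$$\|F(x+s)\|\le C_1(\delta^{-1}+\|r\|)\|r\|. \tag{2.9}$$

*Proof.* Write $\rho$ for $\rho_1$. We will reduce it several times; the constants $C$ do not depend on it. The operator $E=F'(x)-A$ satisfies $\|E\|_{Y\to X}\le\gamma\rho$. If $\lambda\ge0$, $v\in D$, and $f=(\lambda+F'(x))v$, then $Qv=J_\lambda(f-Ev)$, so
$$\|Qv\|_Y\le K\|f\|+K\gamma\rho\|v\|_Y. \tag{2.10}$$
If $P=0$, then $J_\lambda=(\lambda+A)^{-1}$ and $K\gamma\rho\le1/2$. Invertibility follows from a Neumann series, and (2.8) follows from (2.10).

Let $P\ne0$, and take $z$ from Lemma 2.2. For $\lambda\ge1/\delta$ we have $\|r\|\le\rho\lambda$. Hence $F'(z)v=g-\lambda v$ with $\|g\|\le\|f\|+2K\gamma\rho\lambda\|v\|_Y$. Combine (2.7) and (2.10) with $\|v\|_Y\le\|Qv\|_Y+M\|Pv\|$ to get
$$\|v\|_Y\le C(1+\delta)\|f\|+C\rho\|v\|_Y.$$
For small $\rho$ the last term is absorbed. Thus $(\lambda+F'(x))^{-1}$ is bounded uniformly over those $\lambda\ge1/\delta$ for which it exists. It exists for $\lambda\ge1$ by a Neumann series, because $(\lambda+A)^{-1}=J_\lambda+P/\lambda$ has norm at most $K+2M^2$ from $X$ to $Y$. The uniform bound lets us continue the inverse, in steps of fixed length, down to $\lambda=1/\delta$.

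For the step $s$ we have $F'(z)(x-z+s)=g-s/\delta$, where
$$g=\big[F'(z)(x-z)-r\big]+\big(F'(z)-F'(x)\big)s,\qquad\|g\|\le C\|r\|(\|r\|+\|s\|_Y).$$
Both $\|r\|$ and $\delta\|r\|$ are at most $\rho$, so $\delta\|r\|\le\rho m$. By (2.7),
$$\|Ps\|\le\|Qs\|+C\rho\,(m\|r\|+\|s\|_Y).$$
For small $\rho$ this gives the first inequality in (2.8), and then (2.10) gives the second.

In both cases a further reduction of $\rho$ ensures $\|x+s-x^*\|_Y<R/2$. Now (2.9) follows from (2.5) and (2.8). □

Admissibility cannot be omitted. For $F(a,b)=(-ab,b)$ on Euclidean $\mathbb R^2$, with $x^*=0$, the matrix $\delta^{-1}+F'(0,b)$ is singular when $b>0$ and $\delta\|F(0,b)\|=1$. In convex minimization, a shift proportional to the residual is already known to give quadratic convergence at singular solutions [12]. Here no convexity is available.

### 2.2. Absence of stagnation: Midrange phase.

The next estimate needs no lower bound on the timesteps and no bound on their ratios.

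**THEOREM 2.4.** *Let Assumption* 2.1 *hold. There are $0<\rho_3\le\rho_2\le\rho_1$ and $C_2\ge1$ with the following property. Suppose that $x_k\in\mathcal B(\rho_3)$ and that, for $n\ge k$, $\delta_n$ is $\rho_1$-admissible at $x_n$ whenever $x_n\in\mathcal B(\rho_2)$. Then all later iterates are defined and lie in $\mathcal B(\rho_2)$, and for every $j\ge k$,*
$$\sup_{n\ge j}\|r_n\|+\sum_{n\ge j}\big(\|x_{n+1}-x_n\|_Y+m_n\|r_n\|\big)\le C_2\|r_j\|. \tag{2.11}$$
*If also $\sum_{n\ge k}\delta_n=\infty$ and $\sum_{n\ge k}m_n=\infty$ (the two conditions coincide when all timesteps are finite), then $x_n$ converges in $D$ to a root $x_\infty$, and*
$$\gamma^{-1}\|r_n\|\le\|x_n-x_\infty\|_D\le C\|r_n\|\qquad(n\ge k). \tag{2.12}$$
*If $P=0$, then $x_\infty=x^*$.*

*Proof.* Let $x_n\in\mathcal B(\rho_2)$ and put $f=(\delta_n^{-1}+A)s_n$. Then $\|f+r_n\|\le\gamma\rho_2\|s_n\|_Y$. Apply (2.6) with $\lambda=1/\delta_n$. We have $\beta/(\beta+\lambda)\ge\beta m_n/2$, and $\|Qr_n\|\ge\|r_n\|/2$ by Lemma 2.2. Also $\|q_n\|\le C\rho_2\|s_n\|_Y$ by (2.5) and (2.8). Consequently
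$$p(r_{n+1})\le p(r_n)-\|Qs_n\|_Y-\tfrac\beta4m_n\|r_n\|+C\rho_2\|s_n\|_Y.$$
By the first inequality in (2.8), we can fix $\rho_2$ and $c>0$ so that
$$p(r_{n+1})\le p(r_n)-c\big(\|s_n\|_Y+m_n\|r_n\|\big). \tag{2.13}$$

Suppose that $x_k,\dots,x_n\in\mathcal B(\rho_2)$. Summing (2.13) gives
$$\|x_{n+1}-x^*\|_Y\le(1+K/c)\rho_3,\qquad\|Qr_{n+1}\|\le K\rho_3.$$
Furthermore, $\|Pr_{n+1}\|=\|PG(x_{n+1})\|\le M\gamma\|x_{n+1}-x^*\|_Y^2$. Thus $x_{n+1}\in\mathcal B(\rho_2)$ if $\rho_3$ is small, and the induction continues. Summing (2.13) from $j$ and using $\|r_n\|/2\le p(r_n)\le K\|r_n\|$ proves (2.11).

If $\sum m_n=\infty$, the sum in (2.11) forces $\liminf\|r_n\|=0$, and the supremum then forces $r_n\to0$. The iterates are Cauchy in $Y$ by (2.11), and hence in $D$ by (2.4). Their limit is a root, and (2.12) follows from the same two estimates. If $P=0$, then $x_\infty-x^*=-J_0G(x_\infty)$. This gives $\|x_\infty-x^*\|_Y\le K\gamma\rho_2\|x_\infty-x^*\|_Y$, so $x_\infty=x^*$. □

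### 2.3. Tracking the trajectory: Initial phase.

SER depends on the residual, so we must approximate $F(u)$ as well as $u$. We do this with the norms of Lemma 2.1, frozen on short time intervals.

Let $\omega=\beta+\ln M$. By (2.2), $\|e^{-tF'(u(a))}\|\le M^{1+t}$ for $a,t\ge0$. Lemma 2.1 therefore applies to $B=F'(u(a))+\omega$ with $\Pi=I$. Denote the resulting norm by $\|\cdot\|_{[a]}$, so that $\|v\|\le\|v\|_{[a]}\le K\|v\|$. Taking $s=\delta b$ and $\lambda=1/\delta$ in (2.6) gives, for $b\in D$,
$$(1-\omega\delta)\|b\|_{[a]}+\delta\|b\|_Y\le\|b+\delta F'(u(a))b\|_{[a]}. \tag{2.14}$$

Suppose that $0<\delta\le1/(2\omega)$ and $H=F'(u(a))+E$ with $\|E\|_{Y\to X}\le1/(2K)$. The inverse of $\delta^{-1}+F'(u(a))=(\delta^{-1}-\omega)+B$ has norm at most $K$ from $X$ to $Y$. Hence $\delta^{-1}+H$ is invertible, and (2.14) implies
$$\|b\|_{[a]}+\tfrac12\delta\|b\|_Y\le(1+2\omega\delta)\|b+\delta Hb\|_{[a]}. \tag{2.15}$$
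Fix $\sigma\in(0,1]$ with $\chi(2\sigma)\le\min\{R/2,\,1/(4K\gamma)\}$.

**LEMMA 2.5.** *Let parts* 1 *and* 2 *of Assumption* 2.1 *hold. Then $\nu_\alpha>0$ for all $\alpha>0$, and*
$$\int_0^T\|u(t+\tau)-u(t)\|_Y\,dt\le C(1+T)\tau\qquad(T>0,\ 0<\tau\le\sigma). \tag{2.16}$$

*Proof.* Fix $a\ge0$. Let $\tilde u$ be either $u(\cdot+\tau)$ or, if $F(u(a))=0$, the constant solution $u(a)$. On $[a,a+\sigma]$ the difference $v=\tilde u-u$ satisfies
$$v'+F'(u(a))v=g,\qquad\|g\|\le\|v\|_Y/(4K).$$
Thus $v(t)+\delta F'(u(a))v(t)=v(t-\delta)+\delta g(t)+o(\delta)$ in $X$. Insert $b=v(t)$ in (2.14), divide by $\delta$, and let $\delta\to0$. The Lipschitz function $\|v\|_{[a]}$ then satisfies, almost everywhere,
$$\frac d{dt}\|v\|_{[a]}+\tfrac12\|v\|_Y\le\omega\|v\|_{[a]}.$$

For the first choice of $\tilde u$ we have $\|v\|_{[a]}\le KM\tau$. Integrating and summing over $a=0,\sigma,2\sigma,\dots$ proves (2.16).

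For the second choice $v(a)=0$, so $v=0$ on $[a,a+\sigma]$. Repeating the argument shows that $F(u(a))=0$ implies $u=x^*$ on $[a,\infty)$. In that event $a>0$, and $T_\alpha<a$ by continuity. Hence $F(u)$ has no zero on $[0,T_\alpha]$. □

**THEOREM 2.6.** *Let parts* 1 *and* 2 *of Assumption* 2.1 *hold, and let $T,\epsilon>0$. There is $\bar\delta>0$, depending only on $T$, $\epsilon$, and the data, such that if $\delta_0,\dots,\delta_{n-1}\le\bar\delta$ and $t_n\le T$, then $x_n$ is defined and*
$$\|x_n-u(t_n)\|_D+\|r_n-F(u(t_n))\|\le\epsilon.$$

*Proof.* Let $\bar\delta\le\tau\le\sigma$ and $\bar\delta\le1/(2\omega)$, and set
$$\mu=\chi(\tau)+\chi(\bar\delta)/\tau.$$
Choosing first $\tau$ and then $\bar\delta$ makes $\mu$ as small as we please. Assume $\mu\le1$.

*Step 1: A comparison curve.* Define
$$y(t)=\frac1\tau\int_t^{t+\tau}u(t')\,dt',\qquad w(t)=-y'(t)=\frac{u(t)-u(t+\tau)}\tau.$$
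Since $w(t)$ is the mean of $F(u)$ over $[t,t+\tau]$,
$$\|y-u\|_Y\le\mu,\qquad\|w-F(u)\|\le\gamma\mu,\qquad\|w\|\le M,\qquad\tau\|w\|_Y\le\mu. \tag{2.17}$$
Also $\|w(t)-w(t')\|_D\le2\mu$ when $|t-t'|\le\bar\delta$. Taylor expansion of $w'(t)=[F(u(t+\tau))-F(u(t))]/\tau$ gives
$$\|w'+F'(u)w\|\le\tfrac\gamma2\tau\|w\|_Y^2\le\tfrac\gamma2\mu\|w\|_Y.$$

Put $w_n=w(t_n)$ and $\kappa_n=\delta_n(1+\|w_{n+1}\|_Y)$. For $t\in[t_n,t_{n+1}]$, the preceding bounds and (2.1) show that
$$\|w'(t)+F'(u(t_n))w_{n+1}\|\le C\mu(1+\|w_{n+1}\|_Y).$$
Integration yields
$$\|w_{n+1}-w_n+\delta_nF'(u(t_n))w_{n+1}\|\le C\mu\kappa_n. \tag{2.18}$$
By (2.17), $\delta_n\|w_{n+1}\|_Y\le\mu$, so $\kappa_n\le2$. By (2.16),
$$\sum_{j<n}\kappa_j\le3T+\int_0^T\|w\|_Y\,dt\le C(1+T)\qquad(t_n\le T). \tag{2.19}$$

*Step 2: One step of the error.* Let $a_n=\sigma\lfloor t_n/\sigma\rfloor$, $e_n=x_n-y(t_n)$, and
$$Z_n=\|r_n-w_n\|_{[a_n]}+\tfrac14\|e_n\|_Y+\mu.$$
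Then $Z_0\le C\mu$. Suppose that $Z_n\le c_0$, where the small constant $c_0\le1$ is fixed in the course of this step. We have $\|x_n-u(t_n)\|_Y\le4Z_n$, and hence
$$\|F'(x_n)-F'(u(t_n))\|_{Y\to X}\le CZ_n. \tag{2.20}$$
By the choice of $\sigma$, $\|F'(u(t_n))-F'(u(a_n))\|_{Y\to X}\le1/(4K)$. For small $c_0$, therefore, $s_n$ exists and (2.15) holds with $a=a_n$ and $H=F'(x_n)$.

Set $b=-s_n/\delta_n-w_{n+1}$. From (1.2),
$$b+\delta_nF'(x_n)b=r_n-w_n-\big[w_{n+1}-w_n+\delta_nF'(x_n)w_{n+1}\big].$$
By (2.18) and (2.20), the bracket has norm at most $C\kappa_nZ_n$. Thus (2.15) gives
$$\|b\|_{[a_n]}+\tfrac12\delta_n\|b\|_Y\le\|r_n-w_n\|_{[a_n]}+C\kappa_nZ_n. \tag{2.21}$$
In particular, $\delta_n\|b\|_Y\le Cc_0$ and $\|s_n\|_Y\le Cc_0$, so the step stays in $U$ for small $c_0$. By (2.5), $r_{n+1}-w_{n+1}=b+q_n$, where
$$\|q_n\|_{[a_n]}\le K\gamma\delta_n^2\big(\|b\|_Y^2+\|w_{n+1}\|_Y^2\big)\le\tfrac14\delta_n\|b\|_Y+C\mu\kappa_n \tag{2.22}$$
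after a last reduction of $c_0$. Finally, $e_{n+1}=e_n-\delta_nb+\int_{t_n}^{t_{n+1}}(w-w_{n+1})\,dt$, so
$$\|e_{n+1}\|_Y\le\|e_n\|_Y+\delta_n\|b\|_Y+C\mu\kappa_n. \tag{2.23}$$
Combining (2.21), (2.22), and one quarter of (2.23), we find
$$\|r_{n+1}-w_{n+1}\|_{[a_n]}+\tfrac14\|e_{n+1}\|_Y+\mu\le(1+C\kappa_n)Z_n.$$

*Step 3: Accumulation.* Passing from $\|\cdot\|_{[a_n]}$ to $\|\cdot\|_{[a_{n+1}]}$ costs a factor of at most $K$, and $a_n$ changes at most $T/\sigma$ times on $[0,T]$. By (2.19),
$$Z_n\le CK^{T/\sigma}e^{C(1+T)}\mu$$
as long as $t_n\le T$ and the earlier $Z_j$ do not exceed $c_0$. For small $\mu$ the right side is below $c_0$, which closes the induction. The theorem follows from (2.17) and (2.4) on reducing $\mu$ further. □

### 2.4. Global convergence: The phases combined.

**THEOREM 2.7.** *Let Assumption* 2.1 *hold. Then $\ell=\int_0^\infty|u'|\,dt$ is finite. For every $\epsilon>0$ there is $\bar h>0$, depending only on $\epsilon$ and the data, such that for $0<h\le\bar h$ the iteration* (1.2)–(1.3) *is well defined and has the following properties.*

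(a) *It converges in $D$ to a root $x_\infty$, and $\sup_n\|x_n-u(t_n)\|_D\le\epsilon$. If $P=0$, then $x_\infty=x^*$.*

(b) *The timesteps tend to infinity, and for all large $n$,*
$$\|x_{n+1}-x_\infty\|_D\le Ch^{-1}\|x_n-x_\infty\|_D^2.$$

(c) *The iteration count satisfies* (1.5) *for $0<\mathrm{tol}\le\bar h$.*

*Proof.* Take $\alpha\in(0,1]$ with $2\gamma\alpha\le\rho_3$. We prove the assertions with $C\alpha$ in place of $\epsilon$, which suffices.

Write $T=T_\alpha$, $\nu=\nu_\alpha$, and $\epsilon'=\min\{\alpha/(1+T),\nu/2\}$. Take $\bar\delta\le\sigma$ from Theorem 2.6 for $T+1$ and $\epsilon'$, reduced so that $\bar\delta\le\alpha$ and $\gamma\chi(\bar\delta)\le\epsilon'$. Put
$$\bar h=\min\{\nu\bar\delta/4,\ \alpha,\ \rho_1/M,\ 1/4\}.$$
In these choices $T$ and $1/\nu$ may be replaced by upper bounds, so only the data enter.

*Convergence.* Suppose that $t_n\le T$ and that the preceding timesteps are at most $\bar\delta$. Theorem 2.6 gives $\nu/2\le|r_n|\le2M$, so $h/(2M)\le\delta_n\le\bar\delta$. By induction there is a first $k$ with $t_k>T$, and $t_k\le T+\bar\delta$. At that index,
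$$\|x_k-x^*\|_D\le2\alpha,\qquad\|r_k\|\le2\gamma\alpha.$$
Thus $x_k\in\mathcal B(\rho_3)$. The timesteps are $\rho_1$-admissible, since $\delta_n\|r_n\|\le Mh\le\rho_1$ when $P\ne0$. Theorem 2.4 applies, and $\delta_n\ge h/\rho_2$ for $n\ge k$. Hence $x_n\to x_\infty$, $r_n\to0$, and $\delta_n\to\infty$.

By (2.11) and (2.4), $\|x_n-x_k\|_D\le C\alpha$ for $n\ge k$. Since $\|u(t_n)-x^*\|_D\le\alpha$ for these $n$, part (a) follows. Because $\delta_n^{-1}\le\|r_n\|/h$ and $h\le1$, (2.9) gives
$$\|r_{n+1}\|\le2C_1h^{-1}\|r_n\|^2\qquad(n\ge k). \tag{2.24}$$
With (2.12), this proves (b).

*The length of the trajectory.* Consider for a moment the iteration with a constant timestep $\delta\le\bar\delta$. At its first index past time $T$, it too lies in $\mathcal B(\rho_3)$ with residual at most $2\gamma\alpha$. Its timesteps are admissible in $\mathcal B(\rho_2)$ because $\delta\le1$. Thus (2.11) gives $\sum_{t_n>T}\delta\|r_n\|\le C\alpha$. Apply Theorem 2.6 on any longer finite interval and let $\delta\to0$. We obtain
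$$\int_T^\infty\|F(u(t))\|\,dt\le C\alpha,$$
and in particular $\ell<\infty$.

*The count.* Return to SER, for which $kh=\sum_{n<k}\delta_n|r_n|$. This sum differs from $\int_0^T|F(u)|\,dt$ by at most $2\epsilon'(T+1)+M\bar\delta$. Therefore
$$|kh-\ell|\le C\alpha.$$
For $n<k$ we have $|r_n|\ge\nu/2>\mathrm{tol}$, which proves the lower bound in (1.5).

For the upper bound, set $\theta_n=2C_1\|r_n\|/h$. Each $n\ge k$ with $\theta_n>1/2$ satisfies
$$m_n\|r_n\|\ge\min\{h,\|r_n\|\}\ge\frac h{4C_1}.$$
By (2.11) there are at most $C\alpha/h$ such indices. Hence $\theta_{k'}\le1/2$ for some $k'$ with $k\le k'\le k+C\alpha/h$. By (2.24), $\theta_{n+1}\le\theta_n^2$, so $|r_{k'+i}|\le\theta_{k'+i}\le2^{-2^i}$. Consequently
$$n(\mathrm{tol})\le k'+1+\log_2\log_2(1/\mathrm{tol}).$$
Since $1\le\alpha/h$, this proves (c). □

**COROLLARY 2.8.** *Let Assumption* 2.1 *hold, and allow $\bar h$ to depend also on $\xi_t$ or $\delta_{\max}$.*

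1. *If $P=0$, Theorem* 2.7 *holds for the switchover rule, with $u(\infty)=x^*$.*
2. *Part* (a) *holds for the capped rule with any $\delta_{\max}>0$. If $\|\cdot\|\le M|\cdot|$, then $\inf_n\delta_n>0$ and the convergence is at least r-linear. If, in addition, $\delta_{\max}$ exceeds a constant determined by the data, then $\delta_n=\delta_{\max}$ for all large $n$.*

*Proof.* Choose $\bar\delta$ below $\xi_t$ or $\delta_{\max}$. The first $k$ steps then agree with SER. Under the switchover rule $\delta_n\ge h/|r_n|$, and when $P=0$ this is the only property of $\delta_n$ that was used for $n\ge k$.

Under the capped rule,
$$\delta_n|r_n|=\min\Big\{h,\ \delta_{\max}\min_{1\le j\le n}|r_j|\Big\}\le h,$$
so the timesteps are admissible and the residuals are bounded. Either $\delta_n=\delta_{\max}$ infinitely often, or $\delta_n|r_n|$ is eventually constant. In both cases $\sum m_n=\infty$, and (a) follows as before.

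If $\|\cdot\|\le M|\cdot|$, then (2.11) gives $|r_n|\le C_2M|r_j|$ for $k\le j\le n$. For $j<k$ we have $\delta_{\max}|r_j|\ge h$. Hence $\delta_n\ge\delta_{\max}/(C_2M)$ for all large $n$, and (2.13) and (2.12) give r-linear convergence. If $\delta_{\max}$ is large, (2.9) then yields $|r_{n+1}|\le|r_n|/2$ for all large $n$. The timestep at least doubles until it reaches the cap, where it remains. □

In particular, under the hypotheses of [10] and for small $\delta_0$, the alternative $\inf_n\delta_n=0$ does not occur for the rules (1.3) and (1.4).

## 3. Inexact iteration.

We consider errors in the linear solve first and errors in $F$ second. Let $s_n$ still denote the exact solution of the linear equation in (1.2), and replace the update by
$$x_{n+1}=x_n+s_n+d_n,\qquad\|d_n\|_D\le\eta_nm_n\|r_n\|. \tag{3.1}$$

**THEOREM 3.1.** *Let Assumption* 2.1 *hold and let $\epsilon>0$. There are $\bar h,\bar\eta>0$, depending only on $\epsilon$ and the data, such that if $h\le\bar h$ and $\eta_n\le\bar\eta$, then the iteration* (3.1), (1.3) *satisfies part* (a) *of Theorem* 2.7. *Moreover, $\delta_n\to\infty$, and for all large $n$,*
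$$\|x_{n+1}-x_\infty\|_D\le C\big(\eta_n+h^{-1}\|x_n-x_\infty\|_D\big)\|x_n-x_\infty\|_D.$$
*If also $\eta_n\le1/\delta_n$, then parts* (b) *and* (c) *hold.*

*Proof.* By (2.4), the bound on $q_n$ in (2.5) gains the term $\gamma\eta_nm_n\|r_n\|$. We follow this term and $d_n$ through the three phases. In each phase the new iterate remains in $U$ if $\bar\eta$ is small.

In the terminal phase, (2.9) becomes
$$\|r_{n+1}\|\le C_1(\delta_n^{-1}+\|r_n\|)\|r_n\|+\gamma\eta_n\|r_n\|. \tag{3.2}$$

In the midrange, the right side of (2.13) gains $K\gamma\bar\eta\,m_n\|r_n\|$. For $\bar\eta\le\min\{1,c/(2K\gamma)\}$, (2.13) therefore holds with $c/2$ in place of $c$. Also $\|x_{n+1}-x_n\|_Y\le\|s_n\|_Y+m_n\|r_n\|$. The rest of the proof of Theorem 2.4 is unchanged.

In the initial phase, add $\bar\eta$ to the definition of $\mu$. When $Z_n\le c_0$, (2.17) gives $\|r_n\|\le M+1$, so $\|d_n\|_D\le C\mu\kappa_n$. Hence the final bound in (2.22) and the bound (2.23) remain valid. Theorem 2.6 follows for $\bar\eta$ small in terms of $T$, $\epsilon$, and the data.

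The proof of Theorem 2.7 now applies with (3.2) in place of (2.9). If $\eta_n\le1/\delta_n$, we recover (2.24) after increasing $C_1$. □

The usual termination test for a computed step $\tilde s_n=s_n+d_n$ is
$$\|f_n\|\le\zeta_n\|r_n\|,\qquad f_n=(\delta_n^{-1}+F'(x_n))\tilde s_n+r_n. \tag{3.3}$$
Suppose that $P=0$. Then (2.15) in the initial phase and (2.6) near $x^*$ give $\|d_n\|_Y+\delta_n^{-1}\|d_n\|\le C\|f_n\|$. It follows that $\|d_n\|_D\le C\|f_n\|$ and $\|d_n\|\le Cm_n\|f_n\|$. So $\zeta_n\le\eta_nm_n/C$ implies (3.1). In the setting of [10], where $L=0$ and $Y=X$, the condition $\zeta_n\le\eta_n/C$ suffices, and a fixed forcing term is allowed.

For unbounded Jacobians the forcing term must in general depend on the timestep.

**PROPOSITION 3.2.** *There is a linear problem satisfying Assumption* 2.1 *with $P=0$ for which, for every small $\delta_0$, some SER sequence satisfies* (3.3) *with $\zeta_n=O(\delta_0^{1/4})$, uniformly in $n$, and has $\|r_n\|=1$ for all $n$.*

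*Proof.* Let $X=Y$ be the complex space $\ell^2$, regarded as a real space, with unit vectors $v_0,v_1,\dots$ and $|\cdot|=\|\cdot\|$. Take $Lv_j=(1+ij)v_j$, $N=0$, and $x_0=v_0$. For the constant timestep $\delta=\delta_0$, put $W=(I+\delta L)^{-1}$. Then
$$r_{n+1}=Wr_n+(I-W)f_n.$$
Let $j=\lceil\delta^{-3/4}\rceil$, and write $(1+\delta+i\delta j)^{-1}=ae^{i\vartheta}$ with $a>0$. For small $\delta$ we have $1-a=O(\delta^{1/2})$, and $1-ae^{i\vartheta}$ has modulus at least $\delta^{1/4}/2$. Prescribe
$$r_n=(1+\delta)^{-n}v_0+e^{in\vartheta}g_nv_j,\qquad g_n=\sqrt{1-(1+\delta)^{-2n}}.$$
Since $0\le g_{n+1}-g_n\le\sqrt{2\delta}$, this sequence is produced by multiples $f_n$ of $v_j$ with
$$\|f_n\|\le2\delta^{-1/4}(g_{n+1}-ag_n)=O(\delta^{1/4}).$$
We have $\|r_n\|=1$, so SER does keep the timestep constant. □

We turn to perturbations of $F$. The next theorem assumes nothing about the roots or the dynamics of the perturbed problem.

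**THEOREM 3.3.** *Let Assumption* 2.1 *hold with $P=0$, and let $\epsilon>0$. There are $\bar h,\bar\eta>0$, depending only on $\epsilon$ and the data, with the following property. Let $\tilde F=L+\tilde N$, where $\tilde N$ is differentiable and satisfies* (2.1) *on $U$. Let $\tilde x_0\in D$, and suppose that*
$$\|\tilde x_0-x_0\|_D+\sup_{z\in\Gamma}\big(\|\tilde N(z)-N(z)\|+\|\tilde N'(z)-N'(z)\|_{Y\to X}\big)\le\bar\eta. \tag{3.4}$$
*Then* (1.2)–(1.3), *applied to $\tilde F$ from $\tilde x_0$ with $h\le\bar h$, converges in $D$ to a root $x_\infty$ of $\tilde F$. The tracking bound in* (a) *and parts* (b) *and* (c) *of Theorem* 2.7 *hold, with the trajectory $u$ and the length $\ell$ of the unperturbed problem.*

*Proof.* Define $r_n$ and $\mathcal B(\rho)$ using $\tilde F$. Estimates (2.4) and (2.5) hold for $\tilde F$. When $P=0$, the only other property used to prove Lemma 2.3 and Theorem 2.4, apart from the identification $x_\infty=x^*$, is the smallness of $\|F'(x)-A\|_{Y\to X}$ on $\mathcal B(\rho)$. For $\bar\eta\le\rho$ we have $\|\tilde F'(x)-A\|_{Y\to X}\le2\gamma\rho$ there. Both results therefore persist, with adjusted constants, if $\bar\eta\le\rho_2$.

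In the proof of Theorem 2.6, keep $u,y,w$ and add $\bar\eta$ to $\mu$. By (3.4), $Z_0\le C\mu$, and (2.20) holds with $\tilde F'(x_n)$ in place of $F'(x_n)$. Steps 2 and 3 then give the same bound for $Z_n$. To pass to the $D$-norm, apply (2.4) to $\tilde F$ and use $\|\tilde F(u(t_n))-F(u(t_n))\|\le\mu$. The proof of Theorem 2.7 now applies, its estimate of $\int_T^\infty\|F(u)\|\,dt$ being a statement about $u$ alone. □

## 4. Applications.

Convergence of the trajectory and stability of its limit are properties of the particular problem, and they remain hypotheses here. We verify the structural conditions (2.1) and (2.2) for three classes of equations, and then consider nonisolated roots and discretization.

### 4.1. Classes of equations.

Since $\Gamma$ is compact, (2.1) holds for some $\gamma$ and $R$ if $N'$ is locally Lipschitz continuous near $\Gamma$. It is also enough to check (2.2) at each $z\in\Gamma$ separately. Indeed, suppose that $-B$ generates $S(t)$, that $E:D\to X$ is bounded, and that $\int_0^1\|ES(t)v\|\,dt\le\frac12\|v\|$ on $D$. The Miyadera–Voigt theorem [6, Theorem III.3.14] states that $-(B+E)$, with domain $D$, generates a semigroup, given by the Dyson–Phillips series. Summing that series shows that (2.2) at $z$ implies (2.2) near $z$ with twice the constant.

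*Semilinear hyperbolic equations.* If $Y=X$, then (2.2) holds whenever $-L$ generates a $C_0$ semigroup, because $N'(z)$ is a bounded perturbation. An example is the damped wave equation
$$v_{tt}+av_t-\Delta v+f(v)=0$$
with constant $a>0$, a cubic polynomial $f$, and Dirichlet conditions on a smooth bounded domain in $\mathbb R^3$. Here $X=H_0^1\times L^2$, and $N$ is smooth because $H_0^1\subset L^6$.

*Semilinear parabolic equations.* Let $L$ be sectorial, and let $Y$ be its fractional power space of order $\theta<1$. Then $F'(z)$ is sectorial, and $\|e^{-tF'(z)}\|_{X\to Y}=O(t^{-\theta})$ on $(0,1]$ [9, Chapter 1]. This gives (2.2). The class includes the incompressible Navier–Stokes equations on a smooth bounded domain in $\mathbb R^3$, with $L$ the Stokes operator, $X$ the solenoidal $L^2$ fields, and $3/4<\theta<1$.

*Quasilinear and fully nonlinear parabolic equations.* On the $d$-dimensional torus, let $F(v)=-f(\xi,v,\nabla v,\nabla^2v)$ with $f$ smooth. Suppose that each $z\in\Gamma$ is smooth and that $\partial f/\partial(\nabla^2v)$ is positive definite along $z$. Take $L=-\Delta$ and the Besov spaces
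$$X=B^s_{2,1},\qquad Y=D=B^{s+2}_{2,1},\qquad s>d/2.$$
The space $X$ is an algebra on which smooth functions act smoothly [17, Chapter 5], so $N:Y\to X$ is smooth. Each $-F'(z)$ is elliptic with smooth coefficients. It generates an analytic semigroup on every $H^r$ with domain $H^{r+2}$ and, by interpolation, on $X$ with domain $D$. For $0<t\le1$,
$$\|e^{-tF'(z)}\|_{H^{s-1}\to Y}=O(t^{-3/2}),\qquad\|e^{-tF'(z)}\|_{H^{s+1}\to Y}=O(t^{-1/2}).$$
Hence $\|e^{-tF'(z)}v\|_Y$ is bounded by a multiple of $t^{-3/2}\mathcal K(t,v)$, where $\mathcal K$ is the Peetre functional of the pair $(H^{s-1},H^{s+1})$. Its integral is bounded by the norm of $v$ in $(H^{s-1},H^{s+1})_{1/2,1}=X$. This proves (2.2), which is here an instance of the maximal regularity of Da Prato and Grisvard [4]. When $P=0$, the Besov norm is needed only for the analysis, and SER may use the $L^2$ norm.

### 4.2. Nonisolated steady states.

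The condition on roots in part 4 of Assumption 2.1 is automatic if $PF\equiv0$, that is, if $Pu$ is a conserved quantity.

It also holds, for small $R$, if the roots contain a $C^1$ manifold through $x^*$ of dimension $\dim\ker A<\infty$. Together with (2.3), this is the normal stability of Prüss, Simonett, and Zacher [15, 16], and we use their parametrization. The tangent space of the manifold is $\ker A$, so $P$ maps the manifold locally onto a neighborhood of $Px^*$ in $\ker A$. If $z$ is near $x^*$ and $QF(z)=0$, choose a nearby root $z'$ with $Pz'=Pz$. Then $z-z'=-J_0(G(z)-G(z'))$, and the small Lipschitz constant of $G$ forces $z=z'$.

### 4.3. Mesh independence.

By Theorem 2.7, any family of discretizations satisfying Assumption 2.1 with common data has a common threshold $\bar h$. For spectral Galerkin methods, hypotheses on the continuous problem are enough.

**COROLLARY 4.1.** *Let Assumption* 2.1 *hold with $P=0$, and let $N'(z):Y\to X$ be compact for each $z\in\Gamma$. Let $\Pi_j$ be bounded finite-rank projections on $X$, with ranges in $D$, that commute with $L$ and converge strongly to $I$. For every $\epsilon>0$ there are $\bar h>0$ and $j_0$ such that, for all $j\ge j_0$ and $h\le\bar h$, the iteration* (1.2)–(1.3) *for*
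$$\Pi_jF(x)=0,\qquad x\in\Pi_jX,$$
*started at $\Pi_jx_0$, converges q-quadratically to a discrete root within distance $\epsilon$ of $x^*$ in $D$. Its iteration count satisfies* (1.5) *for $0<\mathrm{tol}\le\bar h$, where $\ell$ is the length of the continuous trajectory.*

*Proof.* Replace $\gamma$ by $\gamma\sup_j\|\Pi_j\|$, and take $\tilde N=\Pi_jN$ and $\tilde x_0=\Pi_jx_0$. Commutation with $L$ gives $\Pi_jx_0\to x_0$ in $D$. The sets
$$N(\Gamma),\qquad\{N'(z)v:\ z\in\Gamma,\ \|v\|_Y\le1\}$$
are relatively compact in $X$, so $\Pi_j\to I$ uniformly on them. Thus (3.4) holds for all large $j$, and Theorem 3.3 applies.

The injective operator $\delta_n^{-1}+L+\Pi_jN'(x_n)$ maps the finite-dimensional space $\Pi_jX$ into itself, and hence onto itself. The iterates for $\tilde F$ therefore remain in $\Pi_jX$ and coincide with the Galerkin iterates. □

The corollary covers eigenfunction expansions for both semilinear examples above. For the Navier–Stokes equations, $N'(z)$ is bounded on a fractional power space of order $\theta'\in(3/4,\theta)$, into which $Y$ embeds compactly. For the wave equation, multiplication by $f'(v)\in L^3$ is compact from $H_0^1$ to $L^2$, as one sees by approximating $f'(v)$ with bounded functions.

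## 5. Conclusions.

Under Assumption 2.1, the initial timestep that Ψtc needs is governed by the trajectory, the nonlinearity, and the linearized semigroups. The norm of the differential operator does not enter. Each early SER step covers a distance of about $h$ along the trajectory, which accounts for the leading term $\ell/h$ in the iteration count. The midrange contributes only $o(1/h)$ steps, and the terminal phase is quadratic even on a normally stable manifold of roots.

Some cases remain open. Quasilinear hyperbolic systems, including the Euler equations in the experiments of [10], are not covered at the continuous level, since their nonlinearity loses a derivative that the semigroup does not recover. For finite element and finite volume methods, our mesh independence statement is conditional on uniform data, which must be verified for the scheme at hand. Finally, Proposition 3.2 shows that the forcing terms must in general shrink with $\delta_0$, but we have not determined the best rate.
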